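# How Weak Can a Weak Learner Be? The Exact Alignment Threshold for Trust-Region Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

`VPBoost`, the trust-region boosting method of Chowdhary, Newman and Verma, is known to drive the gradient of a smooth convex empirical loss to zero when every weak learner retains a fixed fraction of the gradient and of the curvature. We remove the curvature condition and determine exactly how much gradient alignment is then needed. Let $n$ be the output dimension and $\bar\kappa_m$ the root-mean-square alignment of the first $m$ learners. If
$$\sum_{m\ge1}\frac{\bar\kappa_m^{\,n/(n+2)}}{m}=\infty,$$
then the loss tends to its global infimum and the gradient tends to zero, with an error bound governed by the partial sums. Neither a minimizer nor a bounded level set is required. For every $n\ge2$ and every sample size $N\ge2$, the condition is also necessary: any alignment guarantee that violates it admits a run in which both conclusions fail. Thus a guarantee of order $(\log m)^{-s}$ suffices precisely when $s\le1+2/n$. For scalar outputs the threshold is the classical one, $\sum_m\kappa_m^2=\infty$.

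## 1 Introduction

Boosting builds an accurate predictor from many small models, each cheap to train. When these models are neural networks, training is a local search from a random starting point, and its outcome varies from stage to stage. Late learners face the part of the target that earlier learners found hardest, so their quality may also decline. A convergence theory should say how much variation and decline an ensemble can tolerate.

We answer this question for `VPBoost` (Chowdhary et al., 2026), which fits each learner to a quadratic model of the loss and computes its final linear layer exactly. The main theorem of that paper (Section 4.4 there) proves that the functional gradient tends to zero. It assumes uniform gradient alignment (VP1), uniform curvature capture (VP2), upper and lower bounds on the featurizer norm (VP3), a lower bound on the regularization (VP4), and a positive acceptance threshold. We keep the algorithm and the class of losses unchanged, and make the following contributions.

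- **Stronger Convergence from Fewer Assumptions (Theorem 4):** We drop curvature capture and the lower bound on the featurizer norm, allow a zero acceptance threshold, and replace uniform alignment by divergence of one series. The conclusion becomes convergence to the global infimum, with a nonasymptotic bound.
- **An Exact Threshold (Theorems 5 and 6):** For vector outputs the series condition is necessary, even for nonmonotone alignment sequences. Its exponent $n/(n+2)$ depends on the output dimension and not on the sample size.
- **Guarantees from Initialization (Section 5):** For randomly initialized featurizers, a spanning property and a simple check on training make the condition hold almost surely.

Sections 2 and 3 describe the setting and the algorithm. Section 4 develops the analysis and states the theorems. Section 5 gives examples, and Section 6 concludes. The theorems are proved in the appendices.

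### 1.1 Literature Review

**Convergence of Boosting.** Many analyses assume a uniform edge or cosine for the weak learners (Grubb and Bagnell, 2011; Lu and Mazumder, 2020). For second-order boosting, Zozoulenko et al. (2026a) prove an $O(m^{-2})$ rate under a uniform edge, a Lipschitz Hessian and a bounded level set. Zozoulenko et al. (2026b) allow averaged cosines, measured in the Hessian norm. They assume semi-strong self-concordance and that the iterates stay at bounded local distance from a minimizer. Those rates are faster than ours, for other algorithms and under additional hypotheses. Our threshold arises from the possibility that the iterates are unbounded.

**Vanishing Angles.** Zoutendijk's argument (Nocedal and Wright, 2006, Section 3.2) shows that a divergent sum of squared cosines forces a subsequence of gradients to vanish. On unbounded level sets, small gradients need not imply small optimality gaps; see Auslander and Crouzeix (1989) and Dudík et al. (2022). Our results measure how far Zoutendijk's condition falls short there.

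**Weak Greedy Algorithms.** The closest precedent is the criterion for the weak greedy algorithm in Hilbert space (Livshits and Temlyakov, 2001; Temlyakov, 2002). Novikov (2026) showed that it is equivalent to divergence of the sum, over dyadic blocks, of the root-mean-square weakness parameters. This is the analogue of our condition with exponent $1$. From this literature we borrow dyadic blocking and the control of an iterate by the sum of its step lengths (DeVore and Temlyakov, 1996). The smaller exponent comes from a packing argument on outer parallel bodies, a device of Dudley (1974) and Bronshtein and Ivanov (1975). We know of no earlier dimension-dependent criterion of this kind.

| Result | Learner condition | Further hypotheses | Conclusion |
|---|---|---|---|
| Chowdhary et al. (2026) | Uniform alignment and curvature capture | Featurizer norm bounded above and below | Gradient tends to $0$ |
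| Zozoulenko et al. (2026a) | Uniform edge | Lipschitz Hessian, bounded level set | Minimum, with rate |
| Zozoulenko et al. (2026b) | Averaged Hessian cosine | Semi-strong self-concordance, bounded local radius | Minimum, with rate |
| This paper | Divergent series, shown to be necessary | Featurizer norm bounded above | Infimum, with rate |

*Table 1: Convergence results for second-order boosting.*

## 2 Background

Fix data $(x_i,y_i)_{i=1}^N$ with targets in $\mathbb R^n$, where equal inputs have equal targets. Let $\mathcal F$ be the space of $\mathbb R^n$-valued functions on the inputs, and put
$$\langle f,h\rangle=\frac1N\sum_{i=1}^N f(x_i)^\top h(x_i),\qquad \mathcal L[f]=\frac1N\sum_{i=1}^N\ell(f(x_i),y_i).$$
We use the loss class of Chowdhary et al. (2026).

**Assumption 1 (Loss Regularity).** The loss $\ell$ is bounded below. It is twice continuously differentiable in its first argument, with $0\preceq\nabla^2\ell\preceq\beta I$ for some $\beta>0$.

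Write $\ell_i=\ell(\cdot,y_i)-\inf\ell(\cdot,y_i)\ge0$. The optimality gap and the gradient are
$$D[f]=\mathcal L[f]-\inf\mathcal L=\frac1N\sum_i\ell_i(f(x_i)),\qquad \nabla\mathcal L[f](x_i)=\nabla\ell_i(f(x_i)).$$
Taking a gradient step of size $1/\beta$ gives the standard inequality
$$\|\nabla\mathcal L[f]\|^2\le2\beta D[f].\tag{2.1}$$

### 2.1 Separable Weak Learners

A separable learner has the form $A_\theta(\cdot)w$, with nonlinear parameters $\theta$ and linear weights $w$. Once $\theta$ is trained, the *featurizer* $A_\theta$ is a linear map from a Euclidean space into $\mathcal F$. As in the original analysis, our theorems allow any procedure for choosing it.

### 2.2 A Note on Notation

Subscripts $m$ index boosting stages. We write $g_m=\nabla\mathcal L[f_m]$, $H_m=\nabla^2\mathcal L[f_m]$ and $D_m=D[f_m]$. Euclidean norms are $|\cdot|$, function and operator norms are $\|\cdot\|$, and $A^*$ is the adjoint of $A$. The closed unit ball of $\mathbb R^n$ is $\mathbb B$. Unnumbered constants may change from line to line. For a sequence $(t_m)_{m\ge0}$, set
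$$\bar t_m=\Big(\frac1m\sum_{k<m}t_k^2\Big)^{1/2}.$$
Throughout, $p=n/(n+2)$.

## 3 The `VPBoost` Iteration

Choose $f_0\in\mathcal F$, $\lambda_0>0$, $\gamma>1$ and $0\le\rho_{\rm accept}<\rho_{\rm small}<1$. Stage $m$ has four steps.

1. Obtain a featurizer $A_m$ and set
$$w_m=-(A_m^*H_mA_m+\lambda_mI)^{-1}A_m^*g_m,\qquad h_m=A_mw_m.$$
2. Compute $\mathrm{pred}_m=-\langle g_m,h_m\rangle-\frac12\langle h_m,H_mh_m\rangle$ and $\rho_m=(\mathcal L[f_m]-\mathcal L[f_m+h_m])/\mathrm{pred}_m$.
3. Set $f_{m+1}=f_m+h_m$ if $\rho_m>\rho_{\rm accept}$, and $f_{m+1}=f_m$ otherwise.
4. Set $\lambda_{m+1}=\gamma\lambda_m$ if $\rho_m<\rho_{\rm small}$, and $\lambda_{m+1}=\lambda_m$ otherwise.

If $A_m^*g_m=0$, the step is zero and we put $\rho_m=1$. Call a stage *regular* if $\rho_m\ge\rho_{\rm small}$. Regular stages are accepted, and $D_m$ never increases.

## 4 Convergence Analysis

Section 4.1 bounds the progress of one stage. Section 4.2 introduces the alignment condition. Section 4.3 shows that a convex loss cannot be too flat at too many scales, and Section 4.4 gives the main results.

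### 4.1 Descent Without Curvature Capture

**Assumption 2 (Bounded Featurizer).** There is $\alpha>0$ with $\|A_m\|\le\alpha$ for all $m$.

The *alignment* at stage $m$ is
$$\kappa_m=\frac{|A_m^*g_m|}{\alpha\|g_m\|}\in[0,1],$$
with $\kappa_m=1$ if $g_m=0$.

**Lemma 1 (Sufficient Decrease).** *Under Assumptions 1 and 2, let $K\ge0$ be the least integer with $\gamma^K\lambda_0\ge\beta\alpha^2/(2-2\rho_{\rm small})$. At most $K$ stages are not regular. Every stage satisfies $\|h_m\|\le\alpha^2\|g_m\|/\lambda_0$. Every regular stage satisfies*
$$D_m-D_{m+1}\ge c_0\max\{\kappa_m^2\|g_m\|^2,\ \|h_m\|^2\},\tag{4.1}$$
*where $c_0>0$ depends only on $\alpha,\beta,\lambda_0,\gamma,\rho_{\rm small}$.*

*Proof.* Let $q=-\langle g_m,h_m\rangle$. The equation for $w_m$ gives $q=\langle h_m,H_mh_m\rangle+\lambda_m|w_m|^2$. Hence
$$q/2\le\mathrm{pred}_m\le q,\qquad \|h_m\|^2\le\alpha^2\,\mathrm{pred}_m/\lambda_m.$$
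The actual reduction is at least $q-\frac\beta2\|h_m\|^2$, so $\rho_m\ge1-\beta\alpha^2/(2\lambda_m)$. After $K$ increases of the regularization, all stages are therefore regular. In particular, $\lambda_0\le\lambda_m\le\gamma^K\lambda_0$.

The eigenvalues of $A_m^*H_mA_m+\lambda_mI$ lie in $[\lambda_0,\beta\alpha^2+\gamma^K\lambda_0]$. This gives the bound on $\|h_m\|$, and also $q\ge|A_m^*g_m|^2/(\beta\alpha^2+\gamma^K\lambda_0)$. At a regular stage $D_m-D_{m+1}\ge\rho_{\rm small}\,\mathrm{pred}_m$, and (4.1) follows. ∎

### 4.2 The Cumulative Alignment Condition

We measure the quality of the first $M$ learners by
$$S_M=\sum_{m=1}^M\frac{\bar\kappa_m^{\,p}}{m}.$$
The *cumulative alignment condition* is $S_M\to\infty$. It places no requirement on any individual learner. Conditions (VP1) and (VP3) of Chowdhary et al. (2026) give $\inf_m\kappa_m>0$, so under their hypotheses $S_M$ grows like $\log M$.

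### 4.3 Geometric Bounds on the Gradient

Inequality (4.1) is useful when the gradient is large compared with the gap. If $D[f]>2D[z]$ and $\|f-z\|\le r$, convexity gives $D[f]/(r\|\nabla\mathcal L[f]\|)\le2$. We show that, along geometrically growing radii, these ratios are summable to the power $n/2$.

**Lemma 2 (Cap Packing).** *Let $q_0,\dots,q_J\in\mathbb B$ and let $\nu_0,\dots,\nu_J$ be unit vectors. Suppose that $d_j=\nu_j^\top q_j>0$ and that $\nu_j^\top q_k\le d_j/2$ whenever $k>j$. Then $\sum_jd_j^{n/2}\le C(n)$.*

*Proof.* Define
$$E_j=\{b\in\mathbb B:\nu_j^\top b>1-d_j/4\},\qquad U_j=\bigcup_{3/4\le s\le1}(sq_j+E_j)\subset2\mathbb B.$$
The functional $\nu_j^\top(\cdot)$ exceeds $1+d_j/2$ on $U_j$. It is at most $1+d_j/2$ on $U_k$ for $k>j$. Thus the sets $U_j$ are disjoint.

The cap $E_j$ contains the interior of a cone of height $d_j/4$ and base radius $\sqrt{d_j}/2$. Its volume is therefore at least $c(n)d_j^{(n+1)/2}$. Its points lie at distance less than $\sqrt{d_j/2}$ from $\nu_j$, so translates spaced $\sqrt{2d_j}$ apart are disjoint. The set $U_j$ contains at least $|q_j|/(4\sqrt{2d_j})$ such translates. Comparing volumes yields
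$$\sum_j|q_j|\,d_j^{n/2}\le C(n).$$

For each integer $l\ge0$, apply this bound to the points $2^lq_j$ with $2^{-l-1}<|q_j|\le2^{-l}$. Over these indices, $\sum d_j^{n/2}\le2C(n)2^{-ln/2}$. Summing over $l$ proves the lemma. ∎

**Lemma 3 (Summable Flatness).** *Under Assumption 1, let $z,\varphi_0,\dots,\varphi_J\in\mathcal F$ satisfy $D[\varphi_0]\ge\dots\ge D[\varphi_J]>2D[z]$. Suppose that $\|\varphi_j-z\|\le r_j$ and $r_{j+1}^2\ge\frac32r_j^2$. Then*
$$\omega_j=\frac{D[\varphi_j]}{r_j\|\nabla\mathcal L[\varphi_j]\|}\qquad\text{satisfies}\qquad\sum_j\omega_j^{n/2}\le C(N,n).$$

*Proof.* Put $\psi_i(v)=\ell_i(z(x_i)+v)-\ell_i(z(x_i))$. This function is convex and vanishes at $0$. The average over $i$ of $\psi_i(\varphi_j(x_i)-z(x_i))$ is $D[\varphi_j]-D[z]\ge D[\varphi_j]/2$. Hence we can choose $i=i(j)$ so that $v_j=\varphi_j(x_i)-z(x_i)$ satisfies
$$\tfrac12D[\varphi_j]\le\psi_i(v_j)\le ND[\varphi_j].$$

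Let $q_j=v_j/(\sqrt N r_j)\in\mathbb B$, and let $\nu_j$ be the unit vector along $\nabla\psi_i(v_j)$. We have $\nabla\psi_i(v_j)^\top v_j\ge\psi_i(v_j)$ and $|\nabla\psi_i(v_j)|\le\sqrt N\|\nabla\mathcal L[\varphi_j]\|$. Therefore $d_j=\nu_j^\top q_j\ge\omega_j/(2N)$.

Suppose $k>j$ and $i(k)=i(j)=i$. Convexity gives
$$\psi_i\big(v_k/(2N)\big)\le\tfrac12D[\varphi_k]\le\psi_i(v_j).$$
The gradient inequality at $v_j$ then gives $\nu_j^\top v_k\le2N\nu_j^\top v_j$. Equivalently, $\nu_j^\top q_k\le2N(r_j/r_k)d_j$.

Choose an integer $s$ with $(3/2)^{s/2}\ge4N$. Split the indices into at most $Ns$ classes according to $i(j)$ and $j\bmod s$. Lemma 2 applies to each class. ∎

The packing takes place in the output space $\mathbb R^n$. For this reason the sample size enters only the constant.

### 4.4 Global Convergence and Its Exact Threshold

**Theorem 4 (`VPBoost` Converges to the Global Infimum).** *Suppose Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $N,n,\alpha,\beta,\lambda_0,\gamma,\rho_{\rm small}$, such that for all $z\in\mathcal F$ and $M\ge1$,*
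$$\frac{\|g_M\|^2}{2\beta}\le D_M\le\max\Big\{2D[z],\ C\big(D_0+\|f_0-z\|^2\big)e^{-cS_M}\Big\}.\tag{4.2}$$
*In particular, if $S_M\to\infty$, then $\mathcal L[f_M]\to\inf\mathcal L$ and $\|g_M\|\to0$.*

*Proof.* See Appendix A.1. ∎

By Section 4.2, this contains both global convergence theorems of Chowdhary et al. (2026). It gives convergence of the full gradient sequence when $\rho_{\rm accept}=0$, where they obtain a subsequence. If a minimizer exists, taking it as $z$ removes the first term of the maximum.

**Theorem 5 (Cumulative Alignment Is Necessary).** *Let $n\ge2$. Fix any data set with $N\ge2$ pairwise distinct inputs, any algorithm parameters, and any $\alpha>0$. Suppose $t_m\in[0,1]$ and $\sum_{m\ge1}\bar t_m^{\,p}/m<\infty$.*

*Then there are a $C^\infty$ loss satisfying Assumption 1, an initial ensemble, and two-column featurizers with $\|A_m\|=\alpha$ and $\kappa_m\ge t_m$ for all $m$, such that $\mathcal L$ has a minimizer, every stage is regular, and*
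$$\lim_{m\to\infty}D_m>0,\qquad\limsup_{m\to\infty}\|g_m\|>0.$$

*Proof.* See Appendix B. ∎

Thus, for $n,N\ge2$ and under Assumptions 1 and 2, the guarantee $\kappa_m\ge t_m$ forces convergence **if and only if** $\sum_m\bar t_m^{\,n/(n+2)}/m=\infty$. The criterion is the same for stationarity and for minimization.

Because $\|A_m\|=\alpha$ in Theorem 5, $\kappa_m$ is exactly the ratio in (VP1). The theorem is a worst-case statement about what alignment implies. Its featurizers are chosen adversarially, and curvature capture is not imposed on them.

For scalar outputs, and for the usual losses, Zoutendijk's argument already gives the answer. Following Auslander and Crouzeix (1989), call the loss *well behaved* if, for every $i$ and $\varepsilon>0$, $|\nabla\ell_i|$ is bounded away from zero on $\{\ell_i\ge\varepsilon\}$.

**Theorem 6 (Well-Behaved Losses).** *Under Assumptions 1 and 2, if the loss is well behaved and $\sum_m\kappa_m^2=\infty$, then $D_m\to0$. This covers squared loss, cross-entropy, and every admissible loss with $n=1$. Conversely, if $t_m\in[0,1]$ and $\sum_mt_m^2<\infty$, then some run with squared loss has $\kappa_m=t_m$ and $\inf_m\|g_m\|>0$.*

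*Proof.* See Appendix A.2. ∎

## 5 Illustrative Examples

**Decaying Alignment.** For nonincreasing $t_m$, the criterion reduces to $\sum_mt_m^p/m=\infty$. Indeed, $\bar t_m\ge t_m$, while
$$\bar t_{2^j}^{\,p}\le2^{-jp/2}t_0^p+\sum_{i<j}2^{(i-j)p/2}t_{2^i}^p,$$
and Cauchy condensation applies to both series.

So for $n\ge2$, alignment $(\log(m+e))^{-s}$ with $s\ge0$ suffices exactly when $s\le1+2/n$. For instance, $s=2$ suffices for every loss with two outputs and fails for some loss with three. Zoutendijk's condition holds for every $s$.

**Intermittent Alignment.** Suppose that, for all large $M$, a fraction at least $(\log M)^{-2-4/n}$ of the first $M$ learners have alignment above a fixed positive constant. Then $\bar\kappa_M^{\,p}\ge c/\log M$, so `VPBoost` converges. The other learners may all be orthogonal to the gradient.

**Random Initialization.** As in random-subspace methods (Dzahini and Wild, 2022), randomness can supply alignment on average.

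**Corollary 7 (Randomly Initialized Learners).** *Suppose Assumption 1 holds and $\|A_\theta\|\le\alpha$ for all $\theta$. Let $\pi$ be a distribution with $\mathbb E_{\theta\sim\pi}|A_\theta^*g|^2>0$ for every $g\ne0$. At each stage, initialize at $\theta_m^0\sim\pi$, independently of the past. Suppose training returns parameters for which*
$$\min_w\Big\{\langle g_m,A_\theta w\rangle+\tfrac12\langle A_\theta w,H_mA_\theta w\rangle+\tfrac12\lambda_m|w|^2\Big\}$$
*is no larger than at $\theta_m^0$. Then $D_m\to0$ almost surely.*

*Proof.* The minimum equals $-\frac12(A_\theta^*g_m)^\top(A_\theta^*H_mA_\theta+\lambda_mI)^{-1}A_\theta^*g_m$. Hence
$$|A_m^*g_m|^2\ge\frac{\lambda_0}{\lambda_0+\beta\alpha^2}\,|A_{\theta_m^0}^*g_m|^2.$$
The form $g\mapsto\mathbb E|A_\theta^*g|^2$ is positive definite on the finite-dimensional space $\mathcal F$. So the conditional mean of $\kappa_m^2$ given the past is at least a constant $c>0$. The strong law for bounded martingale differences gives $\liminf\bar\kappa_m^2\ge c$ almost surely. Theorem 4 now applies. ∎

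One hidden $\tanh$ layer of any fixed width, with Gaussian weights and biases and a dense linear head, meets the hypotheses on $A_\theta$ and $\pi$. To see this, suppose $A_\theta^*g=0$ almost everywhere. By continuity, each component of $g$ is orthogonal to all $\tanh$ units. Their span is dense in the continuous functions on compact sets (Leshno et al., 1993), so $g=0$.

## 6 Conclusion

With bounded featurizers, one series decides whether an alignment guarantee forces `VPBoost` to converge. For vector outputs, its exponent $n/(n+2)$ reflects how many separated caps fit along the level sets of a convex function on $\mathbb R^n$.

The convergence criterion is exact, but we do not claim that the rate in (4.2) is optimal. Finding the best rate and its dependence on $N$ remains open. Our results concern the training loss, and their consequences for generalization also remain to be studied.

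## Appendix A: Proofs of Convergence

### A.1 Proof of Theorem 4

The first inequality in (4.2) is (2.1). For the second, assume $D_M>2D[z]$. Then $D_m>0$ and $g_m\ne0$ for all $m\le M$.

Choose $J$ with $2^J\le M<2^{J+1}$. Let $I_0=\{0\}$ and $I_j=\{2^{j-1},\dots,2^j-1\}$ for $1\le j\le J$. Put $\Delta_{-1}=D_0$ and, for $0\le j\le J$,
$$\Delta_j=D_{2^j},\qquad u_j=\log\frac{\Delta_{j-1}}{\Delta_j},\qquad\tau_j^2=2^{-j}\sum_{m\in I_j\text{ regular}}\kappa_m^2\le1.$$

**Step 1: Distance traveled.** Define
$$r_{-1}=\|f_0-z\|+K\alpha^2\sqrt{2\beta D_0}/\lambda_0,\qquad r_j^2=\tfrac32r_{j-1}^2+\tfrac{3}{c_0}2^j(\Delta_{j-1}-\Delta_j).$$
By Lemma 1 and (2.1), the second term of $r_{-1}$ bounds the total length of all nonregular steps. By (4.1) and Cauchy–Schwarz, the regular steps in $I_j$ have total length at most $(2^j(\Delta_{j-1}-\Delta_j)/c_0)^{1/2}$. Since $(a+b)^2\le\frac32a^2+3b^2$, this is at most $r_j-r_{j-1}$. Hence $\|f_m-z\|\le r_j$ for $m\le2^j$.

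For $-1\le j\le J$, let $P_j=c_0r_j^2/(3\cdot2^j\Delta_j)$. The recursion becomes
$$1+P_j=e^{u_j}\big(1+\tfrac34P_{j-1}\big).$$
Taking logarithms and summing gives
$$\sum_{j=0}^J\log\frac{1+P_j}{1+\frac34P_j}\le\sum_{j=0}^Ju_j+\log(1+P_{-1})=:U.$$
Each term on the left is at least $P_j/(4+4P_j)\ge\min\{1,P_j\}/8$. Consequently
$$\sum_{j=0}^J\min\{1,P_j\}\le8U,\qquad\sum_{j=0}^Ju_j\le U.\tag{A.1}$$
Also, since $\Delta_J\ge D_M$,
$$e^U=\frac{D_0(1+P_{-1})}{\Delta_J}\le\frac{C(D_0+\|f_0-z\|^2)}{D_M}.\tag{A.2}$$

**Step 2: Progress in one block.** Let $\varphi_j$ be an iterate maximizing $D_m/\|g_m\|$ over $m\in I_j$. Lemma 3 applies to these points and the radii $r_j$, so $\sum_j\omega_j^{n/2}\le C$.

For $m\in I_j$ we have $\|g_m\|\ge D_m/(r_j\omega_j)$ and $D_m\ge\Delta_j$. By (4.1),
$$u_j\ge\sum_{m\in I_j}\frac{D_m-D_{m+1}}{D_m}\ge\frac{c_02^j\tau_j^2\Delta_j}{r_j^2\omega_j^2}=\frac{c_0^2\tau_j^2}{3P_j\omega_j^2}.$$
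Thus $\tau_j\le C\omega_j(u_j+P_j)$. Since $p/(1-p)=n/2$, Young's inequality gives
$$\tau_j^p\le C\big(\omega_j^{n/2}+u_j+P_j\big).$$
Use this bound when $P_j\le1$, and use $\tau_j^p\le1$ otherwise. By (A.1), $\sum_{j=0}^J\tau_j^p\le C(1+U)$.

**Step 3: Summing the blocks.** For $0\le j\le J$ and $2^{j-1}<m\le2^j$,
$$\bar\kappa_m^2\le2^{1-j}\Big(K+\sum_{i\le j}2^i\tau_i^2\Big).$$
The sum of $1/m$ over each such range is at most $1$. The same holds for the remaining range $2^J<m\le M$. Subadditivity of $x\mapsto x^{p/2}$ and summation of geometric series give
$$S_M\le C\Big(1+\sum_{j=0}^J\tau_j^p\Big)\le C(1+U).$$
Together with (A.2), this proves (4.2).

If $S_M\to\infty$, then $\limsup D_M\le2D[z]$ for every $z$. Hence $D_M\to0$. ∎

### A.2 Proof of Theorem 6

Suppose $D_m\ge\varepsilon>0$ for all $m$. At each stage some $\ell_i(f_m(x_i))\ge\varepsilon$, so $\inf_m\|g_m\|>0$. Summing (4.1) then gives $\sum_m\kappa_m^2<\infty$. This proves the first claim.

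Squared loss is clearly well behaved. For softmax or binary cross-entropy with class labels, $|\nabla\ell_i|\ge1-e^{-\ell_i}$. If $n=1$, the set $\{\ell_i\le\varepsilon/2\}$ is a nonempty closed interval. The derivative is nonzero at each finite endpoint, and its absolute value does not decrease outward. So these losses are well behaved too.

For the converse, take $\ell(v,y)=\frac12|v-y|^2$, $g_0\neq0$, and the one-column featurizer $A_m=\alpha t_mg_m/\|g_m\|$. Then $\rho_m=1$ and $g_{m+1}=(1+\alpha^2t_m^2/\lambda_0)^{-1}g_m$. The product of these factors is positive when $\sum_mt_m^2<\infty$. ∎

## Appendix B: Proof of Theorem 5

We construct a loss with infinitely many separated slopes, increasingly distant and increasingly shallow. Two data points take turns carrying the loss. While one remains on a slope, the other crosses the zero set to reach the next slope. Occasional returns to the first slope keep the gradient from tending to zero.

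Multiplying all featurizers by $\alpha$, the loss by $\lambda_0/\alpha^2$ and the regularization by $\lambda_0$ leaves the iterates, reduction ratios and alignments unchanged. We may therefore take $\alpha=\lambda_0=1$. We may also assume $t_m>0$, because replacing $t_m$ by $\max\{t_m,2^{-m}\}$ changes $\bar t_m$ by $O(m^{-1/2})$.

Fix a convex $C^\infty$ function $\phi:\mathbb R\to[0,\infty)$ that has bounded second derivative, vanishes exactly on $(-\infty,1]$, and satisfies $\phi(2)=1$. Let $s_*\in(1,2)$ satisfy $\phi(s_*)=1/2$. The constants $C,C_1,C_2,C_3$ below depend only on $\phi$. In particular, they do not depend on the starting index $i_0$, which will be taken sufficiently large.

### B.1 The Loss

Let $B=256$. For $B^k\le m<B^{k+1}$ we have $\bar t_m^2\ge\bar t_{B^k}^2/B$. The hypothesis therefore implies $\sum_k\bar t_{B^k}^{\,p}<\infty$. Define
$$\sigma_i=\sup_{k\ge0}2^{-|i-k|}\,\bar t_{B^{k+1}}\in(0,1].$$
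Bounding the supremum of $p$th powers by their sum, we obtain the first of the following properties. The other two are immediate.
$$\sum_i\sigma_i^p<\infty,\qquad\frac12\le\frac{\sigma_{i+1}}{\sigma_i}\le2,\qquad\sum_{m<B^{i+1}}t_m^2\le B^{i+1}\sigma_i^2.\tag{B.1}$$
Set
$$\delta_i=\sigma_i^{1-p},\qquad r_i=B^{i/2}\sigma_i^{p/2},\qquad G_i=\frac1{r_i\delta_i}=B^{-i/2}\sigma_i^{p/2-1}.$$
Then $\delta_i^{n/2}=\sigma_i^p$ is summable, $1/G_i\le r_i$, and
$$\delta_{i+1}/\delta_i\in[\tfrac12,2],\qquad r_{i+1}/r_i\in[8,32],\qquad G_{i+1}/G_i\in[\tfrac1{32},\tfrac18].$$

**Lemma 8 (Separated Slopes).** *For every sufficiently large $i_0$, there are $a_i,\xi_i\in\mathbb R^n$, $i\ge i_0$, such that*
$$G_i\le|a_i|\le\sqrt6\,G_i,\qquad|\xi_i|\le\sqrt6\,r_i,\qquad a_i^\top\xi_i=1,$$
*and such that $a_k^\top a_i\ge0$ and $a_k^\top\xi_i\le\frac12$ for $k\ne i$.*

*Proof.* Let $Q=[0,n^{-1/2}]^{n-2}$. When $n=2$, this is a point of volume one. Start with $\chi_{i_0}=0$ on $Q$. Recursively, let $v_i$ minimize $\chi_i$, put $b_i=\chi_i(v_i)$, and set
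$$\chi_{i+1}(v)=\max\{\chi_i(v),\ b_i+\delta_i-|v-v_i|^2\}.$$
Then $b_i\le b_{i+1}\le\chi_{i+1}(v_i)=b_i+\delta_i$.

For each $(v,y)\in Q\times[0,b_k)$, some $i<k$ has $\chi_i(v)\le y<\chi_{i+1}(v)$. This forces $b_i\le y<b_i+\delta_i$ and $|v-v_i|<\sqrt{\delta_i}$. Comparing volumes gives
$$b_k\le(2\sqrt n)^{n-2}\sum_{i\ge i_0}\delta_i^{n/2}.$$
For large $i_0$, we thus have $b_k+\delta_k\le1$ for all $k\ge i_0$. Define
$$\xi_i=r_i\big(1,\ v_i,\ |v_i|^2+b_i\big),\qquad a_i=G_i\big(b_i+\delta_i-|v_i|^2,\ 2v_i,\ -1\big).$$
The first coordinate of $a_i/G_i$ lies in $[-1,1]$. Moreover $|v_i|\le1$ and $v_i^\top v_k\ge0$. These facts give the norm bounds and $a_k^\top a_i\ge0$.

Finally,
$$a_k^\top\xi_i=\frac{r_i}{r_k\delta_k}\big(b_k+\delta_k-|v_i-v_k|^2-b_i\big).$$
This equals $1$ for $k=i$. It is nonpositive for $k<i$, since $b_i\ge\chi_{k+1}(v_i)$. For $k>i$, it is at most
$$\frac{r_i}{r_k}\sum_{l=i}^k\frac{\delta_l}{\delta_k}\le8^{i-k}\,2^{k-i+1}\le\frac12.\qquad∎$$

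Define
$$\Phi(u)=\sum_{i\ge i_0}\phi(a_i^\top u),\qquad\ell(v,y)=N\,\Phi\big((v-y)/\sqrt N\big).$$
The sum is locally finite because $a_i\to0$. Hence $\ell$ is smooth, nonnegative and convex in $v$, with Hessian norm at most $CG_{i_0}^2$. Take $i_0$ large enough that $r_{i_0}\ge1$ and that Assumption 1 holds with $\beta\le\min\{1,2-2\rho_{\rm small}\}$. By Lemma 1, every stage is regular, $\lambda_m=1$, and $\|h_m\|\le\|g_m\|$.

In the isometric coordinates $u_l=(f(x_l)-y_l)/\sqrt N$, we have $\mathcal L=\sum_{l=1}^N\Phi(u_l)$. Its minimum is $0$. We keep $u_3=\dots=u_N=0$ throughout.

The zero set $Z=\{\Phi=0\}$ is convex, and $\nabla\Phi=0$ on it. Define the $i$th *rail* by
$$R_i(s)=2\xi_i-(2-s)\frac{a_i}{|a_i|^2},\qquad0\le s\le2.$$
Lemma 8 gives $a_i^\top R_i(s)=s$ and $a_k^\top R_i(s)\le1$ for $k\ne i$. Thus
$$\Phi(R_i(s))=\phi(s),\qquad\nabla\Phi(R_i(s))=\phi'(s)a_i,\qquad|R_i(s)|\le7r_i.\tag{B.2}$$
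In particular, the gradient on a rail is parallel to that rail.

### B.2 Steering the Iterates

**Lemma 9 (Realizable Steps).** *Suppose the current gradient $g$ is nonzero, $0<t\le1$, and $\zeta\perp g$. Assume either that $\zeta=0$, or that $t\le\frac14$ and $\|\zeta\|\le\|g\|/8$. Then some two-column featurizer of norm $1$ and alignment at least $t$ produces a step $h=\zeta-\eta g$ with*
$$0\le\mathcal L[f]-\mathcal L[f+h]\le\eta\|g\|^2\le t^2\|g\|^2+4\|\zeta\|^2.$$

*Proof.* Write $H$ for the current Hessian. If $\zeta=0$, take $A=[\,tg/\|g\|,\ e\,]$, where $e$ is a unit vector orthogonal to $g$ and $Hg$. Its alignment is $t$, and its step is $-\eta g$ with $0<\eta\le t^2$.

Otherwise put $\eta=t^2+4\|\zeta\|^2/\|g\|^2\le\frac18$, $h=\zeta-\eta g$, and $q=\eta\|g\|^2=-\langle g,h\rangle$. Then $\|h\|^2\le q/4+q/8$. Since $\beta\le1$, the number $\mu^2=q-\langle h,Hh\rangle$ lies in $[\|h\|^2,q]$.

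Because $\dim\mathcal F\ge4$, there is a unit vector $e$ orthogonal to $g,h,Hh$. Take $A=[\,h/\mu,\ e\,]$, which has norm $1$. The matrix $A^*HA+I$ is diagonal with first entry $q/\mu^2$, and $A^*g=(-q/\mu,0)$. Hence $w=(\mu,0)$ and the step is $h$. Moreover, $|A^*g|^2\ge q\ge t^2\|g\|^2$.

In both cases the stage is regular, and convexity bounds the decrease by $-\langle g,h\rangle=\eta\|g\|^2$. ∎

Say that the ensemble is *at station $i$* if one of $u_1,u_2$ lies on $R_i$ and the other lies in $Z$ with norm at most $7r_{i+1}$. For a finite interval $I$ of stages, we assign costs to two operations:

- *Waiting* at station $i$ costs $\mathcal C=G_i^2\sum_{m\in I}t_m^2$.
- *Moving* between stations $k$ and $k+1$, in either direction, costs $\mathcal C=r_k^2/|I|+G_k^2\sum_{m\in I}t_m^2$.

**Lemma 10 (Cost of an Operation).** *There is a constant $C_2$ such that the following holds for large $i_0$. Suppose that, at the start of $I$, the ensemble is at the initial station of an operation and*
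$$\tfrac14+C_2\mathcal C\le\mathcal L\le\tfrac12.$$
*Then the operation can be carried out during $I$, using two-column featurizers of norm $1$ with $\kappa_m\ge t_m$, while the loss decreases by at most $C_2\mathcal C$.*

*Proof.* Consider a move from $i$ to $i'$, where $\{i,i'\}=\{k,k+1\}$, and say $u_1\in R_i$. Let $\Gamma$ be the path that runs straight from $u_2$ to $R_{i'}(0)$ and then follows $R_{i'}$. Its first segment lies in $Z$.

Parametrize $R_i$ and $\Gamma$ by arc lengths $x$ and $y$, both increasing toward the top of the rail. On $R_i\times\Gamma$ the loss has the form $\psi_1(x)+\psi_2(y)$ with $\psi_1',\psi_2'\ge0$. By (B.2), the full gradient is tangent to this set and has components $(\psi_1',\psi_2')$. At the corner of $\Gamma$ we use the direction of the rail.

If $\mathcal L\ge\frac14$, one rail parameter $s$ satisfies $\phi'(s)\ge\phi(s)\ge\frac18$. Therefore
$$G_k/256\le\|g\|\le CG_k.\tag{B.3}$$

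*The steps.* Put $V=C_1r_k/|I|$, with $C_1$ chosen below. Whenever $u_1\notin Z$ and $t_m\le\frac14$, apply Lemma 9 with $t=t_m$ and
$$\zeta=V(-\psi_2',\psi_1')/\|g\|.$$
If this would take $u_2$ past the corner of $\Gamma$, shorten $\zeta$ so that it lands there. At all other stages use $\zeta=0$.

The hypothesis gives $\mathcal C\le1/(4C_2)$. By (B.3) and $1/G_k\le r_k$, we have $V/\|g\|\le256C_1\mathcal C$. This is at most $\frac18$ once $C_2$ is large in terms of $C_1$, so Lemma 9 applies.

*The iterates stay on $R_i\times\Gamma$ with $\mathcal L\ge\frac14$.* We argue by induction over the stages. Since $\|h\|\le\|g\|$, one step changes a rail parameter by at most $CG_k^2$. For large $i_0$, this is less than $2-s_*<1$. Rail parameters are at most $s_*$ because $\mathcal L\le\frac12$, and they decrease only when they exceed $1$. So no step passes either end of a rail. On the first segment of $\Gamma$, the point $u_2$ advances by exactly $\|\zeta\|$. In particular, at most one step is shortened.

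Over any initial part of $I$, Lemma 9 bounds the decrease in loss by
$$\sum\eta\|g\|^2\le CG_k^2\sum_{m\in I}t_m^2+4|I|V^2\le(C+4C_1^2)\mathcal C\le C_2\mathcal C\le\tfrac14,\tag{B.4}$$
provided $C_2\ge C+4C_1^2$. The loss therefore stays at least $\frac14$, which closes the induction.

*The move finishes.* Because $\psi_1',\psi_2'\ge0$, each step increases $y-x$ by at least $\|\zeta\|-\eta\|g\|$. The range of $y-x$ has length at most $Cr_k$. By (B.3) and (B.4), $\sum\eta\|g\|\le64/G_k\le64r_k$. Hence
$$\sum\|\zeta\|\le C_3r_k,\tag{B.5}$$
where $C_3$ does not depend on $C_1$ or $C_2$. Choose $C_1=4C_3$. Then choose $C_2\ge2$ as large as required above, so that $\mathcal C\le\frac18$.

The number of stages in $I$ with $t_m>\frac14$ is at most
$$16\sum_{m\in I}t_m^2\le16\mathcal Cr_k^2\le16\mathcal C^2|I|\le|I|/4.$$
Also $|I|\ge r_k^2/\mathcal C\ge8$. If $u_1$ never entered $Z$, at least $|I|/2$ steps would have $\|\zeta\|=V$. Their lengths would sum to at least $2C_3r_k$, contradicting (B.5).

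So $u_1$ enters $Z$, after which it does not move. Its norm is at most $7r_i\le7r_{i'+1}$. Since the final loss is positive, $u_2$ lies on $R_{i'}$. The ensemble is thus at station $i'$.

For waiting, use $\zeta=0$ at every stage. Only the point on the rail moves, and the same estimates apply. ∎

### B.3 The Schedule

Start with $u_1=R_{i_0}(s_*)$ and $u_2=0$, so that $\mathcal L=\frac12$. We will partition all stages into consecutive operations that have total cost at most $1/(4C_2)$ and visit station $i_0$ infinitely often.

This suffices. By Lemma 10, all the operations can then be carried out, and $\mathcal L\ge\frac14$ throughout. At each visit to station $i_0$, (B.2) gives $\|g\|\ge G_{i_0}/4$.

**Ordinary epochs.** Wait at station $i_0$ during $[0,B^{i_0})$. By (B.1), this costs at most $B\sigma_{i_0}^p$.

For $j\ge i_0$, *epoch $j$* is the interval $[B^j,B^{j+1})$. It starts at station $j$ and ends at station $j+1$. By (B.1), waiting at station $j$ during any part of the epoch costs at most $B\sigma_j^p$. Moving from $j$ to $j+1$ during any subinterval of length at least $B^j$ costs at most $(1+B)\sigma_j^p$. An ordinary epoch consists of this single move.

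**Return epochs.** Call $j>i_0$ a *record* if $\sigma_j\le\sigma_k$ for $i_0\le k<j$. There are infinitely many records, since $\sigma_j$ is positive and tends to zero. By dominated convergence,
$$\varepsilon_j=\sum_{i_0\le k<j}\sigma_k^p\,\frac{\sigma_j}{\sigma_k}\longrightarrow0\quad\text{along the records.}\tag{B.6}$$

For a record $j$ and $i_0\le k<j$, put $T_k=\lceil B^k\sigma_k/\sigma_j\rceil$. Then
$$T_k\le2B^k\sigma_k/\sigma_j\le2B^j(2/B)^{j-k},\qquad\text{so}\qquad2\sum_kT_k\le B^j.$$
A return epoch has three parts:

1. Wait at station $j$ for $s$ stages, where $s\in\{0,\dots,B^j-1\}$ is chosen below.
2. Make the round trip $j\to j-1\to\dots\to i_0\to\dots\to j$, using $T_k$ stages for each move between $k$ and $k+1$.
3. Move to station $j+1$ in the remaining stages, of which there are at least $(B-3)B^j\ge B^j$.

Let $s$ be uniform on its range, and consider one move of the round trip, with interval $I$ of length $T_k$. A given stage lies in $I$ for at most $T_k$ values of $s$. By (B.1), the mean of $\sum_{m\in I}t_m^2$ is at most $BT_k\sigma_j^2$. The mean cost of this move is therefore at most
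$$\frac{r_k^2}{T_k}+BG_k^2T_k\sigma_j^2\le(1+2B)\,\sigma_k^p\,\frac{\sigma_j}{\sigma_k}.$$
Hence some value of $s$ makes the whole round trip cost at most $2(1+2B)\varepsilon_j$. Fix that value.

**Total cost.** Use return epochs for an infinite set $\mathcal J$ of records, and ordinary epochs otherwise. The total cost is at most
$$(1+3B)\sum_{j\ge i_0}\sigma_j^p+2(1+2B)\sum_{j\in\mathcal J}\varepsilon_j.$$
Choose $i_0$ large enough that the first term is at most $1/(8C_2)$. By (B.6), we can then choose $\mathcal J$ sparse enough that the second term is also at most $1/(8C_2)$. This proves Theorem 5. ∎
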